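\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\dom{\operatorname{dom}}
\def\eps{\varepsilon}

\begin{document}

\title{An exact substitute for the Kurdyka--\L{}ojasiewicz property in an abstract convergence framework, with application to inertial inexact forward--backward methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonettini, Ochs, Prato and Rebegoldi proved that bounded sequences obeying an abstract descent scheme with two merit functions have finite length under the Kurdyka--\L{}ojasiewicz (KL) property. We determine exactly which functions allow this conclusion. When the remainder linking the two merit functions is quadratic in the steps, as it is for their algorithms i$^2$Piano and iPila, the KL property can be replaced by a one-dimensional integral test, which is necessary and sufficient. The test is strictly weaker than the KL property and allows stationary values to accumulate. With an arbitrary remainder, the KL property itself is necessary. In both cases one limit point of the iterates replaces their boundedness. The same approach gives a length bound that is uniform over definable families of problems. It also shows, with no KL assumption, that for the sum of a $C^\nu$ function and a definable function on $\R^n$ a bounded run has only $O(\eps^{-1-(n-1)/(\nu-1)})$ steps larger than $\eps$. This exponent is optimal for the scheme when $\nu\geq n$.
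\end{abstract}

\section{Introduction}

Many models in imaging and statistical learning lead to the composite problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x),\qquad f=f_0+f_1,
\end{equation}
with $f_0$ smooth and $f_1$ convex. The usual solvers are forward--backward methods, often equipped with inertia \cite{iPiano} and with an inexact proximal step \cite{BOPR}.

For nonconvex $f$, convergence of the whole sequence of iterates is normally derived from the Kurdyka--\L{}ojasiewicz (KL) inequality \cite{Loj,Kur,BDLS}. The argument was applied to descent methods in \cite{AMA}, reduced to a short list of abstract conditions in \cite{ABS}, and extended to variable parameters and inertial methods in \cite{FGP,Ochs}. Bonettini, Ochs, Prato and Rebegoldi \cite[Theorem 5]{BOPR} allowed the decrease and the subgradient bound to involve different merit functions, evaluated at different points. This accommodates implementable inexactness criteria, and their theorem continues to be used for new algorithms \cite{PBP}. Other recent frameworks cover nonmonotone methods \cite{QP}, non-descent and stochastic methods \cite{QMLM}, and approximate subdifferentials \cite{XLP}. All these works ask less of the algorithm, but keep the KL inequality as the assumption on the function.

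Our purpose is to find the weakest possible assumption on the function. We attach to a function $\F$ and a set $U$ the \emph{level gauge}
\[
G_U(t)=\inf_{z\in U}\big\{\operatorname{dist}(0,\partial\F(z))^2+|t-\F(z)|\big\},
\]
which measures how far $t$ is from being a stationary value. The contributions are of two kinds.

(i) We prove the conclusions of \cite[Theorem 5]{BOPR} when $G_U^{-1/2}$ is integrable to the right of the limit value and the remainder in the scheme is quadratic (Theorem \ref{main}). The same theorem contains the original result, without boundedness of the iterates. We then prove that the integrability condition is necessary, and that without the quadratic bound the KL property is necessary (Theorem \ref{converse}). The new condition holds for every $C^{1,1}$ function of an analytic function, and for every $C^2$ function at a point where the Hessian has corank at most one. Neither class is contained in the KL class.

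(ii) We use the gauge to obtain quantitative results for the scheme, and hence for i$^2$Piano and iPila. On a definable family of problems, the length of a run is bounded linearly by its diameter and largest step, with a constant independent of all KL data (Theorem \ref{uniform}). If $f_0$ is merely of class $C^\nu$ and $f_1$ is definable, we find the optimal summability exponent of the steps (Theorem \ref{smooth} and Proposition \ref{sharp}).

Several ideas come from earlier work. Bolte, Daniilidis, Ley and Mazet \cite{BDLM} characterized the KL inequality for semiconvex functions, without concavity of the desingularizing function, through the integrability of the inverse minimal slope on level sets and through the length of piecewise subgradient curves. This is the model for (i). Their condition excludes stationary values just above the limit value, whereas ours allows them, because a discrete method can step over them. The localization around one limit point follows \cite{ABS}. For (ii) we adapt the curve selection argument of Kurdyka \cite{Kur} and of D'Acunto and Kurdyka \cite{DK}, who bounded the length of gradient curves uniformly in definable families; see \cite{Josz} for the gradient method on a fixed definable function. We also use Yomdin's method of estimating near-critical values by local Taylor approximation \cite{Yom}.

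Section \ref{sec:pre} introduces the gauge. Section \ref{sec:abs} contains the scheme, the convergence theorem and its converse. Applications are stated in Section \ref{sec:app} and proved in the Appendix. Section \ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for the Lebesgue measure of $A\subset\R$, and $t_+=\max\{t,0\}$. We set $0^{-1/2}=+\infty$ and $(+\infty)^{-1/2}=0$.

Let $\F:\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc). Its limiting subdifferential is $\partial\F$, and $\|\partial\F(z)\|_-=\inf\{\|v\|:v\in\partial\F(z)\}$, with $\inf\emptyset=+\infty$. A point $\bar z$ is stationary if $0\in\partial\F(\bar z)$. This is the case whenever $z_k\to\bar z$, $\F(z_k)\to\F(\bar z)$ and $\liminf_k\|\partial\F(z_k)\|_-=0$ \cite[Lemma 2.1]{FGP}. If $g$ is $C^1$ near $z$, then $\partial(g+\F)(z)=\nabla g(z)+\partial\F(z)$ \cite[Exercise 8.8]{RW}.

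\begin{definition}
$\F$ has the KL property at $\bar z\in\dom\F$ if there are $\upsilon>0$, a neighborhood $V$ of $\bar z$ and a continuous concave $\phi:[0,\upsilon)\to[0,+\infty)$, with $\phi(0)=0$, of class $C^1$ and with $\phi'>0$ on $(0,\upsilon)$, such that
\[
\phi'(\F(z)-\F(\bar z))\,\|\partial\F(z)\|_-\geq1
\]
for all $z\in V$ with $0<\F(z)-\F(\bar z)<\upsilon$.
\end{definition}

For $U\subset\R^n$ and $t\in\R$, define the level gauge and its one-sided version by
\begin{align*}
G_U(t)&=\inf_{z\in U\cap\dom\F}\big\{\|\partial\F(z)\|_-^2+|t-\F(z)|\big\},\\
G_U^+(t)&=\inf_{z\in U\cap\dom\F}\big\{\|\partial\F(z)\|_-^2+(t-\F(z))_+\big\}.
\end{align*}
Each is either identically $+\infty$ or finite and $1$-Lipschitz. The gauge of a finite union is the minimum of the gauges. Moreover, $G_U^+$ is nondecreasing and $G_U^+\leq G_U$. We also set
\[
U_\delta(\bar z)=\{z:\ \|z-\bar z\|<\delta,\ \F(z)<\F(\bar z)+\delta\}.
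\]

\begin{definition}
$\F$ has the integrable gauge (IG) property at $\bar z\in\dom\F$ if, for some $\delta>0$,
\begin{equation}\label{IG}
\int_{\F(\bar z)}^{\F(\bar z)+\delta}G_{U_\delta(\bar z)}(t)^{-1/2}\,dt<+\infty.
\end{equation}
\end{definition}

\begin{lemma}\label{KLgauge}
$\F$ has the KL property at $\bar z$ if and only if \eqref{IG} holds for some $\delta>0$ with $G^+$ in place of $G$. In particular, the KL property implies the IG property.
\end{lemma}

\begin{proof}
Put $c=\F(\bar z)$. Assume the KL property and take $\delta<\upsilon$ with $U=U_\delta(\bar z)\subset V$. Let $0<\tau<\delta$ and $z\in U$. Either $\F(z)\leq c+\tau/2$, or $\|\partial\F(z)\|_-\geq1/\phi'(\tau/2)$ by concavity. Hence
\[
G_U^+(c+\tau)^{-1/2}\leq\sqrt{2/\tau}+\phi'(\tau/2),
\]
which is integrable on $(0,\delta)$.

Conversely, suppose the integral is finite for $U=U_\delta(\bar z)$. Being nondecreasing, $G_U^+$ is positive on $(c,c+\delta)$. Thus $\phi(\tau)=\tau+\int_c^{c+\tau}(G_U^+)^{-1/2}$ is concave and $C^1$ on $(0,\delta)$, with $\phi'>0$. The KL inequality follows from $G_U^+(\F(z))\leq\|\partial\F(z)\|_-^2$, valid for $z\in U$.
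\end{proof}

In the applications, ``definable'' refers to a fixed o-minimal structure over the real field, for example the semialgebraic sets. A family of functions $\{f_\xi\}$ is definable if the set $\{(\xi,x,f_\xi(x)):x\in\dom f_\xi\}$ is. We need three standard facts.
\begin{itemize}
\item[(D1)] Sets described by first-order formulas in definable sets are definable, and a definable family of nonempty sets has a definable selection \cite[Chapters 1 and 6]{Dries}.
\item[(D2)] For a definable family of maps from subsets of $\R$ to $\R^j$, there is $M_0$ such that each domain splits into at most $M_0$ points and open intervals, and all components of the map are $C^1$ and monotone on each interval \cite[Chapters 3 and 7]{Dries}.
\item[(D3)] The domain of a proper lsc definable $f$ has a finite partition into definable $C^1$ manifolds, on each of which $f$ is $C^1$ and the gradient of the restriction at $x$ has norm at most $\|\partial f(x)\|_-$. This is the projection formula of \cite{BDLS}.
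\end{itemize}

\section{Abstract algorithm scheme}\label{sec:abs}

We now state the scheme of \cite{BOPR} in a form suited to our argument. The first merit function enters only through its values, which we call $\Phi_k$.

\begin{condition}[Abstract algorithm scheme]\label{scheme}
Let $\F:\R^n\times\R^m\to\R\cup\{+\infty\}$ be proper and lsc, with $n\geq1$ and $m\geq0$. For $k\geq0$, consider points $x_k\in\R^n$ and $z_k=(u_k,\rho_k)\in\R^n\times\R^m$, real numbers $\Phi_k$ bounded from below, numbers $a_k,b_k>0$, and numbers $d_k,r_k,\zeta_k\geq0$ with $\sum_k\zeta_k<+\infty$. Fix an integer $q\geq0$, set $d_j=0$ for $j<0$, and put
\[
D_k=\sum_{|i|\leq q}d_{k+i}+\zeta_k,\qquad\bar q=2q+1.
\]
We require the following, for some constants $a,b,\kappa>0$.
\begin{itemize}
\item[{[H1]}] $\Phi_{k+1}+a_kd_k^2\leq\Phi_k$ for all $k$.
\item[{[H2]}] $\Phi_{k+1}\leq\F(z_k)\leq\Phi_k+r_k$ for all $k$, and $r_k\to0$.
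\item[{[H3]}] $b_k\|\partial\F(z_k)\|_-\leq D_k$ for all $k$.
\item[{[H4]}] Whenever $(x_{k_j},\rho_{k_j})\to(x^*,\rho^*)$ along a subsequence, $u_{k_j}\to x^*$ and $\F(z_{k_j})\to\F(x^*,\rho^*)$.
\item[{[H5]}] $\|x_{k+1}-x_k\|\leq\kappa D_k$ for all $k$.
\item[{[H6]}] $a_k\geq a$ and $a_kb_k\geq1/b$ for all $k$, and $\sum_kb_k=+\infty$.
\end{itemize}
\end{condition}

We say that the remainder is \emph{quadratic} if, in addition,
\begin{itemize}
\item[{[H7]}] there is $K\geq0$ such that $r_k\leq KD_k^2$ for all $k$.
\end{itemize}
These requirements compare with the earlier ones as follows.
\begin{itemize}
\item Every instance of the scheme in \cite{BOPR} is an instance of Condition \ref{scheme}. There, the right-hand sides of [H3] and [H5] are bounded by multiples of $D_k$ for a suitable $q$, and the subgradient at $(u^{(k)},\rho^{(k)})$ is multiplied by $b_{k+1}$. If $b_k$ is constant, it is enough to rescale it. In general we also drop the first iterate and set $z_k=(u^{(k-1)},\rho^{(k-1)})$. Then [H2] holds with the vanishing remainder $\Phi_{k-1}-\Phi_k+r_{k-1}$, and [H4] is preserved because $x_k-x_{k-1}\to0$.
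\item Condition [H7] is no restriction for schemes with a single merit function \cite{ABS,FGP,Ochs}, where $r_k=0$. It also holds for both algorithms of \cite{BOPR}, as we check in the Appendix.
\end{itemize}

The next lemma replaces the use of concavity in the classical proof. It says that each step crosses an interval of values on which the gauge is small.

\begin{lemma}\label{basic}
Assume [H1]--[H3] and [H6], and let $z_l,\dots,z_N\in U$. Either let $\Gamma=G_U$ and assume [H7], or let $\Gamma=G_U^+$ and put $K=0$. Set $\Lambda=(b^2+1/a+K/a^2)^{1/2}$. Then, for $l\leq k\leq N$, there are intervals $I_k\subset[\Phi_{k+1},\Phi_k]$ such that
\begin{equation}\label{intervals}
|I_k|=a_kd_k^2,\qquad\Gamma\leq(\Lambda a_kD_k)^2\ \text{ on }I_k.
\end{equation}
Moreover,
\begin{equation}\label{length}
\sum_{k=l}^ND_k\leq\bar q^2\Lambda\int_{I_l\cup\dots\cup I_N}\Gamma^{-1/2}\,dt+2\bar q(D_l+D_N)+2\sum_{k=l}^N\zeta_k.
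\end{equation}
\end{lemma}

\begin{proof}
By [H2], $\min\{\F(z_k),\Phi_k\}$ lies in $[\Phi_{k+1},\Phi_k]$. By [H1], it belongs to a closed subinterval $I_k$ of length $a_kd_k^2$. For $t\in I_k$,
\[
(t-\F(z_k))_+\leq a_kd_k^2,\qquad|t-\F(z_k)|\leq a_kd_k^2+r_k.
\]
From [H3] and [H6] we get $\|\partial\F(z_k)\|_-\leq ba_kD_k$ and $a_kd_k^2\leq(a_kD_k)^2/a$. Under [H7] we also have $r_k\leq K(a_kD_k)^2/a^2$. Taking $z=z_k$ in the definition of $\Gamma$ proves \eqref{intervals}.

Let $w_k=\int_{I_k}\Gamma^{-1/2}$, which we may assume finite. By \eqref{intervals}, $d_k^2\leq\Lambda D_kw_k$, and so
\[
d_k\leq\frac{D_k}{2\bar q}+\frac{\bar q\Lambda}{2}w_k.
\]
Each $d_j$ occurs in at most $\bar q$ of the sums $D_k$. Therefore
\begin{align*}
\sum_{k=l}^ND_k&\leq\bar q\Big(\sum_{k=l}^Nd_k+D_l+D_N\Big)+\sum_{k=l}^N\zeta_k\\
&\leq\frac12\sum_{k=l}^ND_k+\frac{\bar q^2\Lambda}{2}\sum_{k=l}^Nw_k+\bar q(D_l+D_N)+\sum_{k=l}^N\zeta_k.
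\end{align*}
The $I_k$ have disjoint interiors, so \eqref{length} follows.
\end{proof}

\begin{theorem}\label{main}
Let Condition \ref{scheme} hold, let $\{\rho_k\}$ be bounded, and let $x^*$ be a limit point of $\{x_k\}$. Denote by $\Omega^*$ the set of limit points of $\{(x_k,\rho_k)\}$ with first component $x^*$. Assume one of the following:
\begin{itemize}
\item[(a)] the remainder is quadratic and $\F$ has the IG property at each point of $\Omega^*$;
\item[(b)] $\F$ has the KL property at each point of $\Omega^*$.
\end{itemize}
Then:
\begin{itemize}
\item[(i)] $\sum_kd_k<+\infty$;
\item[(ii)] $\sum_k\|x_{k+1}-x_k\|<+\infty$ and $x_k\to x^*$;
\item[(iii)] if $\rho_k\to\rho^*$, then $(x^*,\rho^*)$ is stationary for $\F$.
\end{itemize}
\end{theorem}

\begin{proof}
By [H1] and [H6], $\Phi_k$ decreases to some $c\in\R$ and $D_k\to0$. By [H2], $\F(z_k)\to c$. Then [H4] shows that $\F=c$ on the nonempty compact set $\Omega^*$.

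We use the gauge $G$ in case (a) and $G^+$ in case (b). By \eqref{IG} or Lemma \ref{KLgauge}, each point of $\Omega^*$ has a radius for which the corresponding integral is finite. Cover $\Omega^*$ by finitely many of these open balls, with centers $\bar z_i$ and radii $\delta_i$. Let $U=\bigcup_iU_{\delta_i}(\bar z_i)$ and let $\Gamma$ be its gauge. Then $\Gamma^{-1/2}$ is integrable on $(c,c+\min_i\delta_i)$.

There are $\mu>0$ and $k_0$ such that
\begin{equation}\label{trap}
k\geq k_0,\quad\|x_k-x^*\|<\mu\quad\Longrightarrow\quad z_k\in U.
\end{equation}
Otherwise, since $\{\rho_k\}$ is bounded, some subsequence $(x_{k_j},\rho_{k_j})$ with $z_{k_j}\notin U$ would converge to a point of $\Omega^*$. By [H4], $z_{k_j}$ would converge to the same point. As $\F(z_{k_j})\to c$, this would force $z_{k_j}\in U$ for large $j$.

The quantity
\[
S_l=\bar q^2\Lambda\int_c^{\Phi_l}\Gamma^{-1/2}\,dt+4\bar q\sup_{k\geq l}D_k+2\sum_{k\geq l}\zeta_k
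\]
tends to zero. Hence we can fix $l\geq k_0$ with $\|x_l-x^*\|+\kappa S_l<\mu$. Suppose that $x_l,\dots,x_N$ are at distance less than $\mu$ from $x^*$. By \eqref{trap} and \eqref{length}, $\sum_{k=l}^ND_k\leq S_l$, and [H5] gives $\|x_{N+1}-x^*\|<\mu$. By induction, $\sum_{k\geq l}D_k\leq S_l$. This proves (i) and, by [H5], also (ii).

Finally, [H3] gives $\sum_kb_k\|\partial\F(z_k)\|_-<+\infty$, so $\liminf_k\|\partial\F(z_k)\|_-=0$ by [H6]. If $\rho_k\to\rho^*$, then [H4] gives $z_k\to(x^*,\rho^*)$ and $\F(z_k)\to\F(x^*,\rho^*)$. This proves (iii).
\end{proof}

Case (b) contains \cite[Theorem 5]{BOPR}. Case (a) applies to functions that are not KL, as shown in Section \ref{sec:beyond}. We now prove that the assumption on $\F$ cannot be weakened in either case.

\begin{theorem}\label{converse}
Let $\F$ be proper and lsc, and let $\bar z=(\bar x,\bar\rho)\in\dom\F$.
\begin{itemize}
\item[(a)] If the IG property fails at $\bar z$, there are sequences satisfying Condition \ref{scheme} and [H7], with $a_k=b_k=1$, $q=0$ and $\zeta_k=0$, such that
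\[
(x_k,\rho_k)\to\bar z,\qquad\sum_k\|x_{k+1}-x_k\|=\sum_kd_k=+\infty.
\]
\item[(b)] If the KL property fails at $\bar z$, there are sequences with all these properties except possibly [H7].
\end{itemize}
\end{theorem}

\begin{proof}
Put $c=\F(\bar z)$. We first build a finite block of steps for a given $\delta\in(0,1]$. Let $\Gamma$ be $G_{U_\delta(\bar z)}$ in case (a) and $G^+_{U_\delta(\bar z)}$ in case (b). By assumption and Lemma \ref{KLgauge}, $\int_c^{c+\delta}\Gamma^{-1/2}=+\infty$. In particular $\Gamma$ is finite and $1$-Lipschitz. By monotone convergence there is $\eps>0$ such that $g=\Gamma+\eps$ satisfies
\[
\int_c^{c+\delta}g^{-1/2}\,dt\geq4.
\]
Define $t_0=c+\delta$ and $t_{i+1}=t_i-g(t_i)$. Since $g\geq\eps$, there is a last index $N$ with $t_N>c$. On $[t_{i+1},t_i]$ we have
\[
g(t)\geq g(t_i)-(t_i-t)=t-t_{i+1}.
\]
So the integral of $g^{-1/2}$ over this interval is at most $2\sqrt{g(t_i)}$. Since $t_{N+1}\leq c$, its integral over $[c,t_N]$ is at most $2\sqrt{t_N-c}\leq2$. It follows that
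\begin{equation}\label{block}
\sum_{i<N}\sqrt{g(t_i)}\geq1.
\end{equation}
For each $i<N$ we create a step with $\Phi=t_i$ and $d=\sqrt{g(t_i)}$. As $\Gamma(t_i)<d^2$, there is $z\in U_\delta(\bar z)$ with
\[
\|\partial\F(z)\|_-\leq d,\qquad\F(z)\geq\Phi-d^2=t_{i+1},
\]
and, in case (a), with $\F(z)\leq\Phi+d^2$. In both cases $c<\F(z)<c+\delta$.

Start with $\delta=1$, follow each block by the block for $\delta'=\min\{\delta/2,t_N-c\}$, and number all the steps consecutively. Then [H1]--[H3] and [H6] hold. The remainder is $r_k=d_k^2$ in case (a) and the current value of $\delta$ in case (b). Moreover $z_k\to\bar z$, $\F(z_k)\to c$ and $d_k\to0$, while $\sum_kd_k=+\infty$ by \eqref{block}.

Fix a unit vector $e$ and set $x_k=\bar x+\eta_ke$, where $\eta_0=0$, $\eta_{k+1}=\eta_k-d_k$ if $\eta_k>0$, and $\eta_{k+1}=\eta_k+d_k$ otherwise. Since $\sum_kd_k=+\infty$, the sequence switches infinitely often between the two cases, and $|\eta_{k+1}|\leq d_k$ at each switch. We always have $|\eta_{k+1}|\leq\max\{|\eta_k|,d_k\}$, so $\eta_k\to0$. Thus [H4] holds, and $\|x_{k+1}-x_k\|=d_k$ gives [H5].
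\end{proof}

\begin{remark}
The construction uses the freedom $u_k\neq x_k$, which is characteristic of the scheme of \cite{BOPR}. Theorem \ref{converse} is therefore a statement about that scheme. It does not say that a particular algorithm has infinite length whenever the IG property fails.
\end{remark}

\section{Applications of the abstract scheme}\label{sec:app}

In this section the second merit function is
\begin{equation}\label{merit}
\F(u,\rho)=f(u)+\tfrac12\|\rho\|^2,
\end{equation}
with $f$ proper and lsc. The case $m=0$, that is $\F=f$, is allowed. We have
\[
\|\partial\F(u,\rho)\|_-^2=\|\partial f(u)\|_-^2+\|\rho\|^2,\qquad|t-\F(u,\rho)|\geq|t-f(u)|-\tfrac12\|\rho\|^2.
\]
Hence \emph{the gauge $G$ of $\F$ on $U\times\R^m$ equals the gauge $G$ of $f$ on $U$}. By a \emph{standard run} for $f$ we mean sequences satisfying [H1]--[H3], [H6] and [H7] for \eqref{merit}, with $\Phi_k$ bounded from below, $a_k=a$ and $\zeta_k=0$. The proofs for this section are in the Appendix.

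\subsection{A uniform length bound for definable families}

The classical length estimate involves the desingularizing function, which can degenerate as the problem data vary. The next estimate does not involve it.

\begin{theorem}\label{uniform}
Let $\{f_\xi\}$ be a definable family of proper lsc functions on $\R^n$. There is $C$, depending only on the family and on $a,b,q,K$, with the following property. For every standard run for a member of the family, if $u_l,\dots,u_N$ lie in a ball of radius $R$, then
\[
\sum_{k=l}^ND_k\leq C\Big(R+\max_{l\leq k\leq N}D_k\Big).
\]
\end{theorem}

The sequences of \cite{ABS} correspond to $m=q=0$, $u_k=x_{k+1}$, $\Phi_k=f(x_k)$ and $d_k=\|x_{k+1}-x_k\|$. For them the theorem gives
\[
\sum_{k=l}^N\|x_{k+1}-x_k\|\leq2C\operatorname{diam}\{x_l,\dots,x_{N+1}\}\qquad\text{for all }l\leq N,
\]
whether or not the sequence is bounded.

\subsection{Smooth terms without the KL property}

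Without any assumption on $f$, condition [H1] shows that $O(\eps^{-2})$ steps exceed $\eps$. Smoothness of order larger than the dimension improves this exponent.

\begin{theorem}\label{smooth}
Let $f=f_0+f_1$ with $f_1$ proper, lsc and definable. Consider a standard run whose points $u_k$ lie in a compact set $U$. Suppose that $f_0$ is of class $C^\nu$ near $U$, for an integer $\nu\geq2$, and set
\begin{equation}\label{exponent}
p=1+\frac{n-1}{\nu-1}.
\end{equation}
Then $\#\{k:d_k>\eps\}=O(\eps^{-p})$ as $\eps\to0$, and $\sum_kd_k^{p'}<+\infty$ for all $p'>p$. In particular, if $f_0$ is of class $C^\infty$, then $\sum_kd_k^{p'}<+\infty$ for every $p'>1$.
\end{theorem}

Thus, for $C^\infty$ terms, an assumption such as KL or IG is needed only to reach the endpoint $p'=1$. There is no conflict with the lower bounds of order essentially $\eps^{-2}$ in \cite{CGT,CDHS}, which use unbounded iterates or a dimension growing with $1/\eps$.

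\subsection{The algorithms i$^2$Piano and iPila}

We return to problem \eqref{problem} under the assumptions of \cite{BOPR}:
\begin{itemize}
\item[{[A1]}] $f_1$ is proper, lsc and convex;
\item[{[A2]}] $f_0$ is $C^1$ on an open set $\Omega_0$ containing $\overline{\dom f_1}$;
\item[{[A3]}] $\nabla f_0$ is $L$-Lipschitz on $\dom f_1$;
\item[{[A4]}] $\inf f>-\infty$.
\end{itemize}
Given $(x_k,s_k)$ and parameters $\alpha_k,\beta_k$, both algorithms form the model
\[
h_k(y)=f_1(y)-f_1(x_k)+\Big\langle\nabla f_0(x_k)-\frac{\beta_k}{\alpha_k}(x_k-s_k),\,y-x_k\Big\rangle+\frac{\|y-x_k\|^2}{2\alpha_k}.
\]
Let $u_k$ be its minimizer. The algorithms compute a point $\tilde y_k$ with $h_k(\tilde y_k)\leq\frac{2}{2+\tau}h_k(u_k)$, for a fixed $\tau\geq0$. In i$^2$Piano, $s_k=x_{k-1}$ and $x_{k+1}=\tilde y_k$ after backtracking on the parameters, and $\Phi_k=f(x_k)+\delta\|x_k-s_k\|^2$ for an input $\delta>0$. In iPila, $(x_{k+1},s_{k+1})$ results from an Armijo search on $f(x)+\frac12\|x-s\|^2$, whose value at $(x_k,s_k)$ is $\Phi_k$. We use the algorithms exactly as specified in \cite[Algorithms 1 and 3]{BOPR}.

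\begin{theorem}\label{algorithms}
Assume [A1]--[A4], and let $\{x_k\}$ be generated by i$^2$Piano or iPila.
\begin{itemize}
\item[(i)] If $f$ has the IG property at a limit point $x^*$ of $\{x_k\}$, then the sequence has finite length and converges to $x^*$, which is stationary for $f$.
\item[(ii)] If $f$ belongs to a definable family and $x_0,\dots,x_N$ lie in a ball of radius $R$, then
\[
\sum_{k=0}^N\big(\|x_{k+1}-x_k\|+\|\partial f(u_k)\|_-\big)\leq C\Big(R+\sqrt{\Phi_0-\inf f}\Big),
\]
where $C$ depends only on the family, on $L$ and on the fixed parameters of the algorithm.
\item[(iii)] If $f_1$ is definable, $f_0\in C^\nu(\Omega_0)$ with $\nu\geq2$, and $\{x_k\}$ is bounded, then $\|\partial f(u_k)\|_->\eps$ for only $O(\eps^{-p})$ indices $k$, with $p$ as in \eqref{exponent}.
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) gives $\min_{k\leq N}\|\partial f(u_k)\|_-=O(1/N)$ from the first iteration on, uniformly in the problem data. For instance, the impulse noise model of \cite[Section 5.1]{BOPR} is definable in the real exponential field, jointly in the unknown, the observed image, the blur, the filters and the weights. For a fixed image size and number of filters, $C$ depends on these data only through $L$. The constant is not explicit and may grow quickly with the dimension.
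\end{remark}

\section{Analytical illustration}\label{sec:ex}

\subsection{Functions beyond the KL class}\label{sec:beyond}

\begin{proposition}\label{classes}
A function $f$ on $\R^n$ has the IG property at $\bar x$ if one of the following holds near $\bar x$:
\begin{itemize}
\item[(i)] $n=1$ and $f$ has a Lipschitz derivative;
\item[(ii)] $f=g\circ h$, where $h$ is real analytic and $g:\R\to\R$ has a locally Lipschitz derivative;
\item[(iii)] $f$ is of class $C^2$ and $\dim\ker\nabla^2f(\bar x)\leq1$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $J$ be a compact interval around $\bar x$ on which $f'$ is $L$-Lipschitz. For $\sigma>0$ set
\[
A_\sigma=\{y\in J:|f'(y)|\leq\sigma\},\qquad A'_\sigma=\{y\in J:\operatorname{dist}(y,A_\sigma)\leq\sigma\}\subset A_{(1+L)\sigma}.
\]
The set $A'_\sigma$ is a finite union of disjoint compact intervals; let $N(\sigma)$ be their number. Each of them, except possibly the rightmost, ends with a segment of length $\sigma$ disjoint from $A_\sigma$. Therefore
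\[
N(\sigma)\leq1+\sigma^{-1}\big|\{y\in J:\sigma<|f'(y)|\leq(1+L)\sigma\}\big|.
\]
If $G_J(t)<\sigma^2$, then $t$ is within $\sigma^2$ of $f(A'_\sigma)$. Hence
\[
|\{G_J<\sigma^2\}|\leq\int_{A_{(1+L)\sigma}}|f'(y)|\,dy+2\sigma^2N(\sigma).
\]
By Tonelli's theorem,
\[
\int_\R\big(G_J^{-1/2}-1\big)_+dt=\int_0^1\frac{|\{G_J<\sigma^2\}|}{\sigma^2}\,d\sigma\leq(1+L)|J|+2+2|J|\log(1+L).
\]
So $G_J^{-1/2}$ is integrable on bounded intervals.

For the other two cases, it is enough to find a function $H$ with Lipschitz derivative on a compact interval $J$ such that every $x$ near $\bar x$ admits $y\in J$ with
\begin{equation}\label{reduction}
|H'(y)|\leq C\|\nabla f(x)\|,\qquad|H(y)-f(x)|\leq C\|\nabla f(x)\|^2.
\end{equation}
Indeed, the gauge of $H$ on $J$ is then at most a constant times the gauge of $f$ on a neighborhood of $\bar x$, and the estimate above applies.

(ii) We may assume $h(\bar x)=0$. The \L{}ojasiewicz inequality \cite{Loj} gives an odd integer $N\geq3$ with $|h|^{1-1/N}\leq C\|\nabla h\|$ near $\bar x$. Take $H(y)=g(y^N)$ on $[-1,1]$ and $y=h(x)^{1/N}$. Then $H(y)=f(x)$ and
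\[
|H'(y)|=N|g'(h(x))|\,|h(x)|^{1-1/N}\leq NC\|\nabla f(x)\|.
\]

(iii) If $\nabla f(\bar x)\neq0$, the gauge of a small neighborhood is bounded away from zero. Otherwise we use the Lyapunov--Schmidt reduction, as in \cite{Chill}. Choose orthonormal coordinates $x=(y,v)\in\R\times\R^{n-1}$ in which $\nabla^2_{vv}f(\bar x)$ is invertible. The implicit function theorem gives a $C^1$ map $v(y)$ with $\nabla_vf(y,v(y))=0$, and $\|v-v(y)\|\leq C\|\nabla_vf(y,v)\|$ near $\bar x$. The function $H(y)=f(y,v(y))$ has the $C^1$ derivative $H'(y)=\partial_yf(y,v(y))$. Moreover,
\[
|H'(y)-\partial_yf(x)|\leq C\|v-v(y)\|,\qquad|H(y)-f(x)|\leq C\|v-v(y)\|^2.
\]
This proves \eqref{reduction}.
\end{proof}

For example, let $g(t)=e^{-1/t^2}\sin(1/t)$ with $g(0)=0$, and let $f(x)=g(\|x\|^2-1)$. This $C^\infty$ function has the IG property everywhere. Each point of the unit sphere has value zero and is a limit of stationary points with positive values. No KL inequality holds there, even with a nonconcave $\phi$. Thus IG is strictly weaker than KL, and Theorem \ref{converse}(b) shows that [H7] cannot be removed from Theorem \ref{main}(a).

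Case (iii), combined with Theorem \ref{main}, is a finite length counterpart for descent schemes of the convergence theorem of Hale and Raugel \cite{HR} for gradient-like systems with a one-dimensional kernel.

\subsection{Optimality of the exponent}

The following example is a self-similar function of the kind used to show that Sard-type theorems are sharp \cite{Whi,Yom}.

\begin{proposition}\label{sharp}
Let $\nu\geq\max\{n,2\}$ and $0<p'<p$, with $p$ as in \eqref{exponent}. There are a compactly supported $f\in C^\nu(\R^n)$ and a bounded standard run for $f$, satisfying all of Condition \ref{scheme}, with $\sum_kd_k^{p'}=+\infty$.
\end{proposition}

\begin{proof}
Take $0<\beta<1/2$ and $0<\lambda<\beta^\nu$ such that
\[
\vartheta:=2^n\lambda(\lambda/\beta)^{p'-2}>1.
\]
This is possible because $\vartheta\to2^{(\nu-1)(p-p')}$ as $(\beta,\lambda)\to(1/2,2^{-\nu})$. Choose disjoint closed cubes $Q_i=S_i([0,1]^n)\subset(0,1)^n$, for $0\leq i<2^n$, where each $S_i$ is a homothety of ratio $\beta$. Let $\chi$ be smooth, with compact support in $(0,1)^n$, and equal to $i$ on $Q_i$. For a word $w=(w_0,\dots,w_{J-1})$ of length $|w|=J$, put
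\[
S_w=S_{w_0}\circ\dots\circ S_{w_{J-1}},\qquad Q_w=S_w([0,1]^n),\qquad c_w=\sum_{i<J}w_i\lambda^i.
\]
Define $f=\sum_w\lambda^{|w|}\chi\circ S_w^{-1}$, the empty word included. Terms with words of equal length have disjoint supports, and $\lambda<\beta^\nu$, so the series converges in $C^\nu$.

On $Q_w$ we have $f=c_w+\lambda^Jf\circ S_w^{-1}$. Also, $f=0$ on the boundary of the unit cube and $f=1$ on the boundary of $Q_1$. It follows that
\[
f(Q_w)\supset T_w:=[c_w,c_w+\lambda^J],\qquad\|\nabla f\|\leq C\sigma_J\ \text{ on }Q_w,\quad\text{where }\sigma_J=(\lambda/\beta)^J.
\]
Since $\lambda<2^{-n}$, we have $(2^n-1)\sum_{i<l<J}\lambda^l\leq\lambda^i-\lambda^{J-1}$ for $i<J$. So the numbers $c_w$ with $|w|=J$ are at least $\lambda^{J-1}$ apart, and the corresponding $T_w$ are disjoint.

For each $j\geq2$, take the $2^{n(J-j-1)}$ words of length $J=j^2$ that begin with $j$ zeros followed by a one. Their intervals $T_w$ lie in $[\lambda^j,2\lambda^j]$, and these ranges are disjoint for different $j$. In each such $T_w$, place $\lfloor\lambda^J/\sigma_J^2\rfloor$ nonoverlapping intervals of length $\sigma_J^2$. Note that $\lambda^J/\sigma_J^2=(\beta^2/\lambda)^J\geq1$.

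List all these small intervals in decreasing order. For the $k$-th one, let $\Phi_k$ be its upper endpoint, set $d_k=\sigma_J$, and choose $u_k\in Q_w$ with $f(u_k)=\Phi_k$. Then $u_k$ tends to the fixed point $\bar x$ of $S_0$. With $x_k=\bar x$, Condition \ref{scheme} holds for $m=q=0$, $a_k=1$, $b_k=1/C$ and $r_k=\zeta_k=0$. The steps belonging to the index $j$ contribute at least $\frac12\,2^{-n(j+1)}\vartheta^{j^2}$ to $\sum_kd_k^{p'}$, so this series diverges.
\end{proof}

For $2\leq\nu<n$, the example of class $C^n$ shows that the exponent $2$ given by [H1] cannot be lowered. The critical summability exponent of the scheme is therefore $\min\{2,p\}$ for all $n\geq1$ and $\nu\geq2$.

\section{Conclusions}

We have characterized the functions for which the abstract scheme of \cite{BOPR} forces finite length. They are the functions with an integrable level gauge when the remainder is quadratic, and the KL functions when it is arbitrary. The first class is strictly larger, and it is the one that applies to i$^2$Piano and iPila. Estimates on the gauge also give a uniform length bound on definable families and the optimal summability exponent under finite smoothness. We leave open whether that exponent is attained by a specific method such as gradient descent, and how the constant in Theorem \ref{uniform} grows with the dimension in imaging models.

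\appendix
\section{Appendix: analysis of the applications}

\subsection{Preliminary results}

\begin{lemma}\label{tame}
Let $\{f_\xi\}$ be a definable family of proper lsc functions on $\R^n$. There is $M$ such that the following holds for every member $f$, every ball $B$ of radius $R$ and every $\sigma>0$. The set $T=\{t:G_B(t)\leq\sigma^2\}$ is a union of at most $M$ points and intervals, and
\[
\int_TG_B^{-1/2}\,dt\leq M(R+\sigma),\qquad|T|\leq M\sigma(R+\sigma).
\]
\end{lemma}

\begin{proof}
By (D1), the slope $\|\partial f_\xi(u)\|_-$, the gauge and the set $T$ are definable jointly in all their parameters. For $\eps>0$ and $t\in T$, select $u(t)\in B$ with
\[
\|\partial f(u(t))\|_-^2+|t-f(u(t))|<G_B(t)+\eps,
\]
definably in $(t,\xi,B,\sigma,\eps)$. Define $\eta(t)\in\R$ by
\begin{equation}\label{lift}
t=f(u(t))+\eta(t)|\eta(t)|.
\end{equation}
Both $\|\partial f(u(t))\|_-$ and $|\eta(t)|$ are at most $\sqrt{G_B(t)+\eps}$.

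By (D2), $T$ splits into at most $M_0$ points and open intervals, with $M_0$ depending only on the family, and $\eta$ and all coordinates of $u$ are $C^1$ and monotone on each interval. Near all but finitely many $t$, the definable curve $u$ stays in a single manifold of the partition in (D3). At such $t$, differentiating \eqref{lift} gives
\[
1\leq\|\partial f(u(t))\|_-\|u'(t)\|+2|\eta(t)||\eta'(t)|\leq\sqrt{G_B(t)+\eps}\,\big(\|u'(t)\|+2|\eta'(t)|\big).
\]
On each interval, monotonicity gives $\int\|u'\|\leq2nR$ and $\int|\eta'|\leq2\sqrt{\sigma^2+\eps}$. Hence
\[
\int_T(G_B+\eps)^{-1/2}\,dt\leq M_0\big(2nR+4\sqrt{\sigma^2+\eps}\big).
\]
Letting $\eps\downarrow0$ proves the first estimate, with $M=4nM_0$. The second follows because $G_B^{-1/2}\geq1/\sigma$ on $T$.
\end{proof}

\subsection{Proofs of the quantitative estimates}

\begin{proof}[Proof of Theorem \ref{uniform}]
Let $B$ be the ball and $D=\max_{l\leq k\leq N}D_k$, which we may assume positive. Apply Lemma \ref{basic} on $B\times\R^m$, where the gauge of $\F$ is the gauge $G_B$ of $f$. By \eqref{intervals}, all the intervals $I_k$ lie in $\{G_B\leq(\Lambda aD)^2\}$. Then \eqref{length} and Lemma \ref{tame} give
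\[
\sum_{k=l}^ND_k\leq\bar q^2\Lambda M(R+\Lambda aD)+4\bar qD.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
The constants $C_i$ below do not depend on $\sigma$ or $\eps$. We first show that, for all small $\sigma>0$,
\begin{equation}\label{sard}
|\{G_U<\sigma^2\}|\leq C_0\sigma^{2-p}.
\end{equation}
For $f_1=0$ this follows from Yomdin's quantitative Sard theorem \cite{Yom}, whose method we use.

Set $R=\sigma^{1/(\nu-1)}\geq\sigma$ and cover $U$ by $O(R^{-n})$ balls of radius $R$ centered in $U$. Let $B$ be one of them, and let $P$ be the Taylor polynomial of $f_0$ of degree $\nu-1$ at its center. On $B$ we have, uniformly in the choice of the ball,
\[
|f_0-P|=O(R^\nu)=O(R\sigma),\qquad\|\nabla f_0-\nabla P\|=O(R^{\nu-1})=O(\sigma).
\]
Put $\tilde f=P+f_1$. If $G_B(t)<\sigma^2$, there is $u\in B$ with $\|\partial f(u)\|_-<\sigma$ and $|t-f(u)|<\sigma^2$. By the sum rule,
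\[
\|\partial\tilde f(u)\|_-\leq C_1\sigma,\qquad|t-\tilde f(u)|\leq C_1R\sigma.
\]
Thus $t$ is within $C_1R\sigma$ of the set $T$ on which the gauge of $\tilde f$ on $B$ is at most $(C_1\sigma)^2$. The functions $P+f_1$ with $\deg P<\nu$ form a single definable family. Lemma \ref{tame} therefore gives
\[
|\{G_B<\sigma^2\}|\leq|T|+2MC_1R\sigma\leq C_2R\sigma.
\]
Summing over the balls proves \eqref{sard}, because $R^{1-n}\sigma=\sigma^{2-p}$.

Call an index $k$ \emph{dominant} if $d_{k+i}\leq2d_k$ for all $|i|\leq q$. Let $N(\sigma)$ be the number of dominant indices with $\sigma<d_k\leq2\sigma$. For these indices $D_k\leq4\bar q\sigma$. By \eqref{intervals}, their nonoverlapping intervals $I_k$ have length greater than $a\sigma^2$ and lie in $\{G_U<(5\bar q\Lambda a\sigma)^2\}$. From \eqref{sard} we get $N(\sigma)\leq C_3\sigma^{-p}$ for small $\sigma$. Since $d_k\to0$, this holds for every $\sigma>0$ after enlarging $C_3$.

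Now let $d_k>\eps$. If $k$ is not dominant, move to an index at distance at most $q$ where the step is more than twice as large, and repeat. The steps are bounded, so after some number $i\geq0$ of moves we reach a dominant index $j$, with $d_j>2^i\eps$ and $|j-k|\leq qi$. If $2^l\eps<d_j\leq2^{l+1}\eps$, then $i\leq l$, so $j$ is reached from at most $2ql+1$ indices $k$. Consequently,
\[
\#\{k:d_k>\eps\}\leq\sum_{l\geq0}(2ql+1)N(2^l\eps)\leq C_3\eps^{-p}\sum_{l\geq0}(2ql+1)2^{-lp}.
\]
This is the first claim. The summability of $d_k^{p'}$ for $p'>p$ follows by grouping the steps dyadically.
\end{proof}

\subsection{Convergence analysis of i$^2$Piano and iPila}

\begin{proof}[Proof of Theorem \ref{algorithms}]
We use the following results of \cite[Appendix A]{BOPR}, whose proofs need neither the KL property nor boundedness. Under [A1]--[A4], both algorithms satisfy [H1]--[H6] for the merit function \eqref{merit} with $m=1$. In these conditions $a_k$ and $b_k$ are constant, $\zeta_k=0$, $\rho_k\to0$, and
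\[
d_k^2=\begin{cases}
\gamma\|x_k-s_k\|^2-(1-\omega)h_k(\tilde y_k)&\text{for i$^2$Piano},\\
\gamma_k\|x_k-s_k\|^2-h_k(\tilde y_k)&\text{for iPila}.
\end{cases}
\]
Here $\gamma>0$, $\omega\in[0,1]$ and $\gamma_k\geq\gamma_{\min}>0$ are parameters of the algorithms. Moreover,
\begin{gather*}
\|u_k-x_k\|^2+\|\tilde y_k-x_k\|^2\leq-Ch_k(\tilde y_k),\\
r_k\leq C\big(-h_k(\tilde y_k)+\|x_k-s_k\|^2+\|\tilde y_k-x_k\|^2\big),
\end{gather*}
the second bound being read from the explicit formulas for $r_k$ given there. All constants depend only on $L$ and on the fixed parameters.

For iPila, and for i$^2$Piano with $\omega<1$, these relations give
\begin{equation}\label{check}
r_k\leq KD_k^2,\qquad\|u_k-x_k\|\leq CD_k.
\end{equation}
The value $\omega=1$ is allowed only for $\tau=0$, in which case $u_k=x_{k+1}$. We then take $q=1$ and $\rho_k=\sqrt{2\delta}\,\|x_{k+1}-x_k\|$, which is a fixed multiple of $d_{k+1}$. Conditions [H3] and [H4] remain valid, and $\F(z_k)=\Phi_{k+1}$, so \eqref{check} holds with $r_k=0$. In all cases the algorithm produces a standard run.

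(i) Here $\Omega^*=\{(x^*,0)\}$. For every $\delta'>0$, the set $U_{\delta'}(x^*,0)$ for $\F$ is contained in the product of the set $U_{\delta'}(x^*)$ for $f$ with $\R$. By the equality of gauges noted after \eqref{merit}, $\F$ has the IG property at $(x^*,0)$. Theorem \ref{main}(a) applies, and $0\in\partial\F(x^*,0)$ means that $0\in\partial f(x^*)$.

(ii) Since $\Phi_k\geq\inf f$, condition [H1] gives $D_k\leq\bar q\sqrt{(\Phi_0-\inf f)/a}$. By \eqref{check}, the points $u_0,\dots,u_N$ lie in a ball of radius $R+C\sup_kD_k$. The claim follows from Theorem \ref{uniform}, [H3] and [H5].

(iii) By \eqref{check}, $\{u_k\}$ is a bounded sequence in $\dom f_1$, so its closure is a compact subset of $\Omega_0$. If $\|\partial f(u_k)\|_->\eps$, then [H3] and [H6] give $d_{k+i}>\eps/(ab\bar q)$ for some $|i|\leq q$. The claim follows from Theorem \ref{smooth}.
\end{proof}

\end{document}
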